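\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newcommand{\ra}{\rightarrow}
\newcommand{\sra}{\twoheadrightarrow}
\newcommand{\both}{\rightleftarrows}
\newcommand{\e}{\epsilon}
\newcommand{\hi}{\overline{\theta}}
\newcommand{\lo}{\underline{\theta}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Multi-agent coordination with one-way neighbors:
the exact reach of final joint connectivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2004, Li and Wang showed that in the linearized Vicsek model with
undirected neighbor-graphs, the headings agree in the limit whenever
the links that recur forever form a connected graph. For directed
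neighbor-graphs this is known to fail. This paper determines exactly
which one-way links can be tolerated. We fix the directed graph $D$
of recurring arcs and the set $A$ of arcs that may be used without
their reverse. The switching signal is otherwise arbitrary: it is not
tied to the agents' positions, and waiting times are unbounded. For
strongly connected $D$, all such signals lead to coordination if and
only if $(D,A)$ has an \emph{anchor} or a \emph{locked core}. These
are explicit structures that can be recognized in polynomial time.
When neither is present, we construct a signal under which the
headings stay apart. The classification extends to arbitrary $D$,
including the leader-following case.
\end{abstract}

\section{Introduction}
In the model of Vicsek \emph{et al.} \cite{Vicsek95}, each of $n$
moving agents repeatedly replaces its heading by an average of the
headings that it can see, its own included. Jadbabaie, Lin, and Morse
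\cite{JLM03} studied the linear version of this rule, treating the
sequence of neighbor-graphs as a given switching signal. They proved
that undirected graphs lead to a common heading if they are jointly
connected over successive intervals of bounded length.

Li and Wang \cite{LW04} removed the bound. It suffices that the
signal be \emph{finally jointly connected}, \emph{i.e.}, that the
graph $\sigma(\infty)$ of links used infinitely often be connected.
See also \cite{Mor05,Lor05,HB06}. The appeal of this hypothesis is
that it says nothing about timing. Li and Wang also proved a
leader-following version, in which one agent is heard but does not
listen, and they listed directed neighbor-graphs among the natural
extensions of their model \cite[Remark 2.1]{LW04}.

For directed graphs, however, strong connectivity of $\sigma(\infty)$
is not enough, even with three agents \cite{Mor05,BHOT05}. Later work
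has mostly taken one of two courses. The first brings timing back, by
limiting the gaps between communications or by asking for balance
over bounded windows \cite{Mor05,BHOT05,Lor11,XSMCJ19}. The second
restricts each neighbor-graph. Under the cut-balance condition
\cite{HT13,TN14}, each of its connected components must be strongly
connected. Charron-Bost \cite[Theorem 5]{CB13} allows one exceptional
component, oriented towards a fixed agent. In a different direction,
Blondel and Olshevsky \cite{BO14} characterize the compact sets of
stochastic matrices for which all infinite products reach consensus,
with no requirement that any link recur.

This paper finds the strongest theorem of Li and Wang's kind.
Suppose we know only the directed graph $D=\sigma(\infty)$ and the
set $A$ of arcs that may be used without their reverse. When is
coordination guaranteed? Cut-balance applies to all such signals only
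if $A$ is empty, and Charron-Bost's condition only if all arcs of $A$
end at the same agent. To our knowledge, no general answer has been
published.

For strongly connected $D$, we show that there are exactly two ways
to have the guarantee (Theorem~\ref{thm:leaderless}). The first is an
\emph{anchor}, an agent from which no simple path uses an arc of $A$.
The second is a rigid structure that we call a \emph{locked core}.
One example is a line of agents watched by a monitor that is heard by
the agent at one end. There every agent can be heard one-way, and yet
no schedule prevents coordination. If the monitor is heard by an
inner agent instead, some schedule does. We construct such a schedule
for every strongly connected network that has neither structure.
Theorem~\ref{thm:leader} completes the classification for all $D$.

Section 2 sets up the model. Section 3 states and proves the
classification, first without and then with leaders, and Section 4
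discusses what remains open.

\section{The Vicsek model with one-way neighbors}
Let $V$ be a set of $n$ agents. A \emph{neighbor-graph} is a loopless
directed graph over $V$, which we identify with its set of arcs. The
arc $(i,j)$ means that $j$ is a neighbor of $i$, and we say that $i$
\emph{listens to} $j$. An arc of a graph is \emph{one-way} if its
reverse is not in that graph. A \emph{switching signal} $\sigma$
assigns a neighbor-graph $\sigma(t)$ to each time $t=0,1,2,\ldots$
Writing $\mathcal{N}_i(t)=\{j:(i,j)\in\sigma(t)\}$, the headings obey
the nearest-neighbor rule
\begin{equation}\label{eq:rule}
\theta_i(t+1)=\frac{\theta_i(t)+\sum_{j\in\mathcal{N}_i(t)}\theta_j(t)}
{1+|\mathcal{N}_i(t)|}.
\end{equation}
As in \cite{JLM03,LW04}, headings are averaged as real numbers, and
$\sigma$ does not depend on the positions of the agents. The graph
$\sigma(\infty)$ consists of the arcs that belong to $\sigma(t)$ for
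infinitely many $t$.

\begin{defi}[network]
A \emph{network} is a pair $(D,A)$, where $D$ is a neighbor-graph,
$A\subseteq D$, and the reverse of every arc of $D\setminus A$ lies
in $D$. A graph $G\subseteq D$ is \emph{admissible} if all its
one-way arcs lie in $A$. A signal $\sigma$ \emph{fits} the network if
every $\sigma(t)$ is admissible and $\sigma(\infty)=D$.

The network is \emph{coordinating} if, for every signal that fits it
and every $\theta(0)$, all headings converge to a common limit.
\end{defi}

In these terms, Theorem 3.1 of \cite{LW04} says that $(D,\emptyset)$
is coordinating whenever $D$ is connected.

\begin{remark}\label{rmk:type}
Given any signal $\sigma$, let $A_\sigma$ be the set of arcs that are
one-way infinitely often. From some time on, $\sigma$ fits
$(\sigma(\infty),A_\sigma)$. Conversely, the counterexample that we
build for a network $(D,A)$ will have $\sigma(\infty)=D$ and
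$A_\sigma=A$. Our results therefore give the weakest hypothesis on
the pair $(\sigma(\infty),A_\sigma)$ that guarantees coordination.
\end{remark}

\section{A necessary and sufficient condition for guaranteed coordination}
\subsection{Notations and preliminaries}
Paths are directed and have distinct vertices, while walks may repeat
vertices. Two agents are \emph{adjacent} if $D$ has an arc between
them in at least one direction. For $X\subseteq V$, we write $D-X$
for the network induced on $V\setminus X$. We often write $x$ for
$\{x\}$.

\begin{defi}
A \emph{move} is a path with at least one arc whose last arc lies in
$A$. An \emph{anchor} is an agent at which no move starts. The
\emph{core} $C$ is the set of agents that can return to themselves by
a nonempty sequence of moves.

A set $X$ \emph{holds} an agent $y\notin X$ if $y$ is an anchor of
$D-X$, and some anchor of $D-X$ that is reachable from $y$ in $D-X$
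(possibly $y$ itself) has an arc into $X$.
\end{defi}

We shall often use two simple facts. First, a path with no arc in $A$
can be traversed backwards in $D$. This applies to every path that
starts at an anchor. Second, if a walk ends with an arc of $A$ and
its last vertex does not occur earlier, then deleting cycles turns it
into a move with the same ends.

For distinct $x,y\in C$, we say there is a \emph{route} $x\ra y$ if
some path from $x$ to $y$ has no inner vertex in $C$. The route is
\emph{strong}, written $x\sra y$, if some such path is a move. We
write $x\both y$ if $x\sra y$ and $y\sra x$. A \emph{chain} is a
sequence of distinct core agents, each with a route to the next.

\begin{lemma}\label{lemma:core}
Suppose $D$ is strongly connected.\\
{\rm(1)} There is an anchor if and only if $C=\emptyset$. In that
case, every agent that is not an anchor reaches one by a sequence of
moves.\\
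{\rm(2)} Every move that starts in $C$ ends in $C$. Hence a path that
starts in $C$ and has no other vertex in $C$ has no arc in $A$.\\
{\rm(3)} If a route $x\ra y$ is not strong, then $y\ra x$.\\
{\rm(4)} The core agents on a move that starts in $C$ form a chain
whose last route is strong. Conversely, every such chain gives a move
with the same ends that avoids all core agents off the chain.\\
{\rm(5)} Every core agent is the end of a strong route.
\end{lemma}
\begin{proof}
Consider a closed sequence of moves, and let $Z$ be the set of their
ends. For $y\notin Z$, follow a shortest path from $y$ to $Z$ and
then one move of the sequence. The last vertex of this walk does not
occur earlier, so $y$ has a move into $Z$. Thus there is no anchor if
$C\neq\emptyset$. Moreover, the end of any move from $Z$ lies on a
closed sequence of moves, which gives (2). If $C=\emptyset$, no
sequence of moves repeats an end, so every maximal one stops at an
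anchor. This gives (1).

By (2), a path that realizes a route has no arc in $A$ except
possibly its last. This gives (3). The first half of (4) follows from
(2). For the second half, concatenate paths that realize the routes
and delete cycles. Finally, every core agent is the end of a move
from $C$, so (4) gives (5).
\end{proof}

Put $\eta=1/n$. In Eq.~\ref{eq:rule}, an agent gives weight at least
$\eta$ to itself and to each neighbor. Let
$\hi(t)=\max_i\theta_i(t)$ and $\lo(t)=\min_i\theta_i(t)$. These are
nonincreasing and nondecreasing, respectively, and we set
\[
M=\lim_{t\ra\infty}\hi(t),\qquad m=\lim_{t\ra\infty}\lo(t).
\]
Coordination means $m=M$. A \emph{solution} is any sequence of
vectors that obeys Eq.~\ref{eq:rule}. For fixed $s$, the sequence
$\xi_i(t)=\hi(s)-\theta_i(t)$ is a nonnegative solution for
$t\geq s$, and $\xi_i(t)\geq M-\theta_i(t)$. Since $-\theta$ is also
a solution, each statement about $M$ has a counterpart about $m$.

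\subsection{Leaderless coordination}
\begin{defi}[locked core]
A nonempty core is \emph{locked} if its agents can be listed as
$c_0,c_1,\ldots,c_r$, with $r\geq1$, so that
\begin{itemize}
\item[(L1)] each of $c_1,\ldots,c_r$ is an anchor of $D-c_0$;
\item[(L2)] $c_i$ holds $c_j$ whenever $1\leq i<j\leq r$, except that
this is not required for $(i,j)=(r-1,r)$ if $c_{r-1}$ and $c_r$ are
adjacent;
\item[(L3)] $c_0$ holds $c_1$, or $\{c_1,\ldots,c_r\}$ holds $c_0$.
\end{itemize}
\end{defi}

\begin{thm}\label{thm:leaderless}
Suppose $D$ is strongly connected. Then the network $(D,A)$ is
coordinating if and only if it has an anchor or a locked core.
\end{thm}

\begin{ex}
Take a rooted tree. Let $A$ consist of the arcs from each agent to
its proper ancestors, and let $D$ consist of $A$ and the arcs from
parents to children. A path from the root can only descend. So the
root is an anchor, and the network is coordinating.
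\end{ex}

\begin{ex}
Let the agents $1,\ldots,r$ form a line, with arcs in both directions
between consecutive agents, none of them in $A$. Add a monitor $0$
and the arcs $A=\{(0,1),\ldots,(0,r),(1,0)\}$. There is no anchor,
and $C=V$. The listing $c_i=i$ satisfies (L1)--(L3), so the network
is coordinating.

Now let $r\geq3$ and replace $(1,0)$ by $(k,0)$, where $1<k<r$. The
new network is not coordinating, by Lemma~\ref{lemma:tour} and
Lemma~\ref{lemma:pairs}(3) below, applied to $x=k-1$, $y=k+1$ and
$v=0$.
\end{ex}

The proof rests on six lemmas. The first three concern a signal that
fits the network, and they give sufficiency. We start from the
growing-set argument used for undirected graphs \cite{Lor05,HB06};
compare \cite[Lemma 3.2]{LW04}. The point is that reciprocity is
needed only on the arcs along which the set grows. A \emph{round} is
a time interval during which every arc of $D$ is used.

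\begin{lemma}\label{lemma:spread}
Let $X$ and $Z\neq\emptyset$ be disjoint sets of agents. Suppose that
no path of $D-X$ that starts in $Z$ and has no other vertex in $Z$
contains an arc of $A$. Let $\xi$ be a nonnegative solution on
$[s,t]$ and let $\lambda\geq0$. If $\xi(s)\geq\lambda$ on $Z$, and
$\xi(\tau)\geq\lambda$ on $X$ for $s\leq\tau<t$, then
$\xi(t)\geq\eta^{n-1}\lambda$ on $Z$. If $[s,t)$ contains $n$
disjoint rounds, this bound holds at every agent reachable from $Z$
in $D-X$.
\end{lemma}
\begin{proof}
Let $Z_s=Z$. Obtain $Z_{\tau+1}$ from $Z_\tau$ by adding the agents
outside $X$ to which a member of $Z_\tau$ listens at time $\tau$. By
induction, each member of $Z_\tau$ is the end of a path within
$Z_\tau$ that starts in $Z$ and has no other vertex in $Z$. So if $j$
is added through the arc $(i,j)$, then $(i,j)\notin A$, and $j$ also
listens to $i$ at time $\tau$.

We claim that $\xi(\tau)\geq\eta^{|Z_\tau|-|Z|}\lambda$ on $Z_\tau$.
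If $Z_{\tau+1}=Z_\tau$, the members of $Z_\tau$ average only over
$Z_\tau\cup X$, so the bound persists. Otherwise the set grows, and
every member of $Z_{\tau+1}$ gives weight at least $\eta$ to a member
of $Z_\tau$. This proves the claim. Finally, $Z_\tau$ grows during
every round until it contains all agents reachable from $Z$ in $D-X$.
\end{proof}

\begin{lemma}\label{lemma:limits}
{\rm(1)} Suppose $\limsup\theta_x<M$ for all $x\in X$. Let $z$ be an
anchor of $D-X$ with an arc into $X$. Then $\limsup\theta_y<M$ for
every $y$ reachable from $z$ in $D-X$. In particular,
$\limsup\theta_y<M$ whenever $X$ holds $y$.\\
{\rm(2)} Suppose $D$ is strongly connected, and $Z$ is a single
anchor or a nonempty core. Then $\max_{i\in Z}\theta_i(t)\ra M$ and
$\min_{i\in Z}\theta_i(t)\ra m$.
\end{lemma}
\begin{proof}
(1) Choose $\lambda>0$ such that $\theta\leq M-\lambda$ on $X$ at all
late times. Let $s$ be a late time at which $z$ listens to a member
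of $X$, and put $\xi=\hi(s)-\theta$. Then
$\xi_z(s+1)\geq\eta\lambda$. Lemma~\ref{lemma:spread} with $Z=\{z\}$
gives $\limsup\theta_y\leq\hi(s)-\eta^n\lambda$, which is less than
$M$ if $s$ is late enough. If $X$ holds $y$, then the path from the
anchor $y$ to a suitable $z$ can be reversed, so $y$ is reachable
from $z$.

(2) By Lemma~\ref{lemma:core}(2) or the definition of an anchor,
Lemma~\ref{lemma:spread} applies to $Z$ with $X=\emptyset$. Take
$\xi=\hi(s)-\theta$ and let $t\ra\infty$. We get
\[
\hi(s)-M\geq\eta^{n-1}\Bigl(\hi(s)-\max_{i\in Z}\theta_i(s)\Bigr),
\]
and the left side tends to $0$. The minimum is treated in the same
way.
\end{proof}

The next lemma is the mechanism behind a locked core. As long as some
agent on the list stays away from the largest heading, a final
segment of the list cannot lose more than a fixed fraction of its
distance from that heading.

\begin{lemma}\label{lemma:retain}
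Let $d_0,\ldots,d_j$ be distinct agents and let $0\leq k\leq j$.
Suppose $d_l$ is an anchor of $D-d_i$ whenever $i<k$ and $i<l\leq j$.
For a nonnegative solution $\xi$ on $[s,t]$, put
$f_i(\tau)=\max_{i\leq l\leq j}\xi_{d_l}(\tau)$. If $f_0\geq\lambda>0$
on $[s,t]$ and $f_k(s)\geq\lambda$, then $f_k\geq\eta^{nk}\lambda$ on
$[s,t]$.
\end{lemma}
\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Since
$f_{k-1}(s)\geq f_k(s)$, we have
$f_{k-1}\geq\mu:=\eta^{n(k-1)}\lambda$ on $[s,t]$. Suppose
$f_k(\tau)<\mu$. Let $s'$ be the last time before $\tau$ with
$f_k(s')\geq\mu$, and let $y\in\{d_k,\ldots,d_j\}$ attain this
maximum. Then $\xi_y(s'+1)\geq\eta\mu$. On $(s',\tau]$ we have
$f_k<\mu\leq f_{k-1}$, so $\xi_{d_{k-1}}\geq\mu$ there.
Lemma~\ref{lemma:spread} with $X=\{d_{k-1}\}$ and $Z=\{y\}$ now gives
$\xi_y(\tau)\geq\eta^n\mu$.
\end{proof}

The other three lemmas build counterexamples. As in the three-agent
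examples of \cite{Mor05,BHOT05}, we repeat graphs for longer and
longer times so that the errors are summable. The bookkeeping by two
disjoint sets is an approximate form of the avoiding sets of
\cite{BO14}.

For an arc $e=(x,y)$ of $D$, let $G_e=\{e\}$ if $e\in A$, and
$G_e=\{(x,y),(y,x)\}$ otherwise. A \emph{position} is a pair $(R,B)$
of disjoint nonempty sets of agents. We allow two kinds of steps from
a position $(R,B)$ to a position $(R',B')$.
\begin{itemize}
\item \emph{Firing} an arc $e$. Here $R'$ must contain $R$ and all
agents to which a member of $R$ listens in $G_e$, and likewise for
$B'$ and $B$.
\item \emph{Draining} along a move $y_0,\ldots,y_k$. Let $\varphi$
send each $y_i$ to $y_k$ and fix all other agents. Here we require
$\varphi(R)\subseteq R'$ and $\varphi(B)\subseteq B'$.
\end{itemize}
A \emph{tour} is a finite sequence of steps that returns to its first
position and fires every arc of $D$.

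\begin{lemma}\label{lemma:tour}
A network that has a tour is not coordinating. Moreover, coordination
fails for a signal $\sigma$ that fits the network and has
$A_\sigma=A$.
\end{lemma}
\begin{proof}
We may assume $D\neq\emptyset$. Let $P_G$ be the matrix of
Eq.~\ref{eq:rule} for the graph $G$. Given a step and $\e>0$, we
claim that there are an admissible $G$ and $N\geq1$ such that every
row of $P_G^N$ indexed by $R$ has mass at least $1-\e$ on $R'$, and
likewise for $B$ and $B'$. For a firing, take $G=G_e$ and $N=1$. For
a draining, let $G$ be the union of the graphs $G_e$ over the arcs of
the move. The last arc lies in $A$, so $y_k$ listens to nobody in
$G$, while every $y_i$ has a path to $y_k$. Hence $P_G^N$ tends to
the $0$--$1$ matrix of $\varphi$, and the claim follows.

Suppose $\theta\in[0,1]^V$ is at least $1-\delta$ on $R'$ and at most
$\delta$ on $B'$. Then $P_G^N\theta$ is at least $1-\delta-\e$ on $R$
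and at most $\delta+\e$ on $B$. Let $\theta(0)$ be the indicator of
the first set of the first position. Run through the steps of the
tour in reverse order, again and again, choosing values of $\e$ whose
sum is at most $1/4$. Then $\hi-\lo\geq1/2$ after every step, so
$m<M$. Every $G_e$ is used infinitely often, so $\sigma(\infty)=D$
and $A_\sigma=A$.
\end{proof}

For distinct agents $x,y,v$, we say that $x$ and $y$ \emph{share} $v$
if there are moves from $x$ to $v$ and from $v$ to $x$ that avoid
$y$, and moves from $y$ to $v$ and from $v$ to $y$ that avoid $x$.

\begin{lemma}\label{lemma:pairs}
A strongly connected network has a tour in each of the following
cases.\\
{\rm(1)} Some simple cycle of routes contains at least three strong
routes.\\
{\rm(2)} Four distinct core agents satisfy $u\both v$ and $p\both q$.\\
{\rm(3)} Two nonadjacent agents $x,y$ share an agent $v$.\\
{\rm(4)} Three agents pairwise share the same agent $v$.\\
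{\rm(5)} Four distinct core agents satisfy $u\both v$, $v\sra p$,
$v\sra q$, $p\ra u$ and $q\ra v$.
\end{lemma}
\begin{proof}
Consider a closed sequence of pairs of agents, in which each pair
arises from the previous one by sending one member along a move that
avoids the other. Traversed twice if necessary, it is a closed
sequence of drainings between positions made of two singletons. An
arc with ends $a,b$ can be fired without any change at a pair
disjoint from $\{a,b\}$. It can also be fired just before a move from
$a$ to $b$ or from $b$ to $a$: the moving singleton grows to
$\{a,b\}$, and the draining shrinks it again. So there is a tour if
every arc is covered in one of these two ways. We obtain moves from
chains by Lemma~\ref{lemma:core}(4).

(1) Let $x,y,z$ be the ends of three strong routes, in cyclic order.
Each has a move to the next that avoids the third. Use
$\{x,z\},\{y,z\},\{y,x\},\{z,x\}$. An arc with both ends in
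$\{x,y,z\}$ is covered by a move, and any other arc misses a pair.

(2) Run through the four pairs with one member in $\{u,v\}$ and one
in $\{p,q\}$. Only arcs between $u$ and $v$ or between $p$ and $q$
meet all of them, and those are covered by moves.

(3) Use $\{x,y\},\{v,y\},\{x,y\},\{x,v\},\{x,y\}$. Only an arc between
$x$ and $y$ could be uncovered.

(4) Combining the sequences of (3), we visit all six pairs of the
four agents. Every arc misses one of them.

(5) Use $\{p,q\},\{v,q\},\{u,q\},\{u,p\},\{v,p\},\{q,p\}$, with the
moves given by
\[
p\ra u\sra v,\qquad v\sra u,\qquad q\ra v\sra p,\qquad u\sra v,
\qquad v\sra q.
\]
Only arcs between $p$ and $q$ meet all these pairs, and the third
move covers them.
\end{proof}

For $X\subseteq C$, let $X^+$ be the set of agents all of whose paths
to $C$ first meet $C$ in $X$. Then $X^+\cap C=X$, and every arc that
leaves $X^+$ starts in $X$.

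\begin{lemma}\label{lemma:shelter}
Suppose $D$ is strongly connected, $u\both v$, and
$\emptyset\neq X\subseteq C\setminus\{u,v\}$. The network has a tour
under either of the following conditions.\\
{\rm(1)} For every arc $(x,z)$ that leaves $X^+$, there is a move
from $z$ into $X$ that avoids $u$ or avoids $v$.\\
{\rm(2)} For every route $x\ra y$ with $x\in X$ and $y\notin X$,
there is a chain from $y$ into $X$ whose last route is strong and
which omits $u$ or omits $v$.
\end{lemma}
\begin{proof}
Assume (1). The moves that realize $u\both v$ avoid $X^+$, so we can
pass freely between the positions $(X^+,\{u\})$ and $(X^+,\{v\})$.
Let $e$ be an arc. Suppose first that $G_e$ has an arc $(x,z)$
leaving $X^+$. Place the singleton off the move given by (1), fire
$e$, and drain $z$ back into $X$.

Otherwise, firing $e$ leaves $X^+$ unchanged. If one of $u,v$ is not
an end of $e$, place the singleton there and fire $e$. If $e$ has
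ends $u$ and $v$, fire it from $(X^+,\{u\})$ and drain from $u$ to
$v$. This gives a tour.

Now assume (2), and let $(x,z)$ leave $X^+$. Some path from $z$,
possibly trivial, first meets $C$ at an agent $y\notin X$. Then
$x\ra y$. Continuing along the chain given by (2) yields the move
required in (1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leaderless}, sufficiency]
If there is an anchor, its heading tends to both $M$ and $m$ by
Lemma~\ref{lemma:limits}(2), and we are done. Let the core be locked,
and suppose $m<M$. By the same lemma,
\begin{equation}\label{eq:extremes}
\max_{c\in C}\theta_c(t)\ra M,\qquad \min_{c\in C}\theta_c(t)\ra m.
\end{equation}
Call an agent $c$ \emph{moderate} if
$m<\liminf\theta_c\leq\limsup\theta_c<M$. Call the listing
\emph{exceptional} if it uses the exception in (L2). For $k\leq j$,
write $g_{k,j}(t)=\min_{k\leq l\leq j}\theta_{c_l}(t)$.

\medskip\noindent
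\emph{Step 1. After replacing $\theta$ by $-\theta$ if necessary,
there are $1\leq i\leq j\leq r$ such that $\limsup g_{i,j}=M$, the
agents $c_{j+1},\ldots,c_r$ are moderate, and $i<r$ if the listing is
exceptional.}

Let $j$ be the largest index such that $c_j$ is not moderate. By
Eq.~\ref{eq:extremes}, it exists and $j\geq1$. We can take $i=j$
unless the listing is exceptional and $j=r$. So assume this, and put
$p=c_{r-1}$ and $q=c_r$. If $\limsup\min(\theta_p,\theta_q)=M$ or
$\liminf\max(\theta_p,\theta_q)=m$, we can take $i=r-1$. We show that
otherwise $p$ and $q$ are moderate, contrary to $j=r$.

In the remaining case there is $0<\lambda_0\leq M-m$ such that, at
all late times, $\min(\theta_p,\theta_q)\leq M-\lambda_0$ and
$\max(\theta_p,\theta_q)\geq m+\lambda_0$. The agents $p$ and $q$ are
adjacent, and by (L1) no arc between them lies in $A$. So they listen
to each other simultaneously infinitely often. Immediately after a
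late such time, both headings lie in $[m+\lambda,M-\lambda]$, where
$\lambda=\eta\lambda_0/2$. Put $\delta=\eta^{nr}\lambda/2$. Choose a
time $s$ at which both headings lie in this interval, so late that
from $s$ on, $\hi$ and $\max_C\theta$ differ from $M$ by less than
$\delta$, and $\lo$ and $\min_C\theta$ differ from $m$ by less than
$\delta$.

Suppose $t>s$ is the first time at which $\theta_p$ or $\theta_q$
leaves $[m+\delta,M-\delta]$. The four cases are alike, so say
$\theta_p(t)>M-\delta$. Let $\xi=\hi(s)-\theta$. For $s\leq\tau<t$,
the minimum of $\theta(\tau)$ over $C$ is attained among
$c_0,\ldots,c_{r-2}$, so one of these agents has
$\xi(\tau)\geq(M-m)/2$. At time $t$, one of them therefore has
$\xi(t)\geq\eta(M-m)/2\geq\lambda$. Also $\xi_p(s)\geq\lambda$.
Lemma~\ref{lemma:retain}, applied to the list $c_0,\ldots,c_{r-2},p$
with $k=r-1$, gives $\xi_p(t)\geq2\delta$. Hence
$\theta_p(t)<M-\delta$, a contradiction. So $p$ and $q$ are moderate.

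\medskip\noindent
\emph{Step 2. We have $g_{k,j}\ra M$ for $k=i,i-1,\ldots,1$.}

Since $c_{j+1},\ldots,c_r$ are moderate, Eq.~\ref{eq:extremes} gives
$g_{0,j}\ra m$. Let $1\leq k\leq i$, and suppose we know that
$\limsup g_{k,j}=M$. If $g_{k,j}$ does not tend to $M$, there are
$0<\lambda<M-m$ and arbitrarily late times $s$ with
$g_{k,j}(s)\leq M-\lambda$. Apply Lemma~\ref{lemma:retain} to
$c_0,\ldots,c_j$ and $\xi=\hi(s)-\theta$. Its hypothesis on anchors
follows from (L1) and (L2), because $k<r$ if the listing is
exceptional. We obtain
\[
\limsup g_{k,j}\leq\hi(s)-\eta^{nk}\lambda<M
\]
for late $s$, a contradiction. So $g_{k,j}\ra M$.

If $k\geq2$, then $c_{k-1}$ holds $c_k$. As $\theta_{c_k}\ra M$,
Lemma~\ref{lemma:limits}(1) forces $\limsup\theta_{c_{k-1}}=M$. Hence
$\limsup g_{k-1,j}=M$, and the argument continues with $k-1$.

\medskip\noindent
\emph{Step 3. Conclusion.}

The headings of $c_1,\ldots,c_j$ tend to $M$, and $g_{0,j}\ra m$. So
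$\theta_{c_0}\ra m$. By Lemma~\ref{lemma:limits}(1), $c_0$ does not
hold $c_1$. Each of $c_1,\ldots,c_r$ has $\liminf\theta>m$, so by the
same lemma applied to $-\theta$, the set $\{c_1,\ldots,c_r\}$ does
not hold $c_0$. This contradicts (L3). Therefore $m=M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leaderless}, necessity]
By Lemma~\ref{lemma:tour}, it suffices to show that a strongly
connected network with no anchor and no tour has a locked core. The
core is nonempty, and by Lemma~\ref{lemma:core}(5) the strong routes
contain a cycle. By Lemma~\ref{lemma:pairs}(1) this cycle has length
two, say $u\both v$. Let $W=C\setminus\{u,v\}$. By
Lemma~\ref{lemma:pairs}(1) and (2), there is no cycle of strong
routes within $W$.

\medskip\noindent
\emph{Step 1. There is no strong route within $W$.}

Suppose $x'\sra x$ with $x',x\in W$. Tracing strong routes backwards
from $x'$, we find a chain $\Pi$ of at least two routes, all strong,
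that ends at $x$ and has exactly its first agent in $\{u,v\}$.

Let $X$ be the set of core agents all of whose chains to $\{u,v\}$
contain $x$. Then $x\in X\subseteq W$, and every route that leaves
$X$ starts at $x$. Since there is no tour, some route $x\ra y$ with
$y\notin X$ violates condition (2) of Lemma~\ref{lemma:shelter}. Let
$Q$ be a chain from $y$, possibly trivial, that omits $x$ and has
exactly its last agent in $\{u,v\}$.

If $Q$ meets $\Pi$, follow $Q$ to its first agent on $\Pi$ and then
follow $\Pi$. This chain ends with a strong route into $X$ and
contains at most one of $u,v$, contrary to the choice of $y$. So $Q$
and $\Pi$ are disjoint. Then $\Pi$, the route $x\ra y$, the chain $Q$
and one of the routes $u\both v$ form a simple cycle with at least
three strong routes. This contradicts Lemma~\ref{lemma:pairs}(1).

\medskip\noindent
\emph{Step 2. After exchanging $u$ and $v$ if necessary, every strong
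route starts or ends at $v$.}

If both $u$ and $v$ had strong routes into $W$,
Lemma~\ref{lemma:shelter}(2) would apply to $X=W$. So assume that $u$
has none. By Step 1 and Lemma~\ref{lemma:core}(5), $v\sra x$ for
every $x\in W$. A strong route $x\sra u$ with $x\in W$ would give the
forbidden cycle $v\sra x\sra u\sra v$. This proves the claim.

Put $\Gamma=C\setminus\{v\}$. We have $v\sra x$ for all $x\in\Gamma$.
By Lemma~\ref{lemma:core}(4), every member of $\Gamma$ is an anchor
of $D-v$. By Lemma~\ref{lemma:core}(3), the routes within $\Gamma$
form an undirected graph. This graph is connected: a component $X$
not containing $u$ would have outgoing routes only to $v$, and
Lemma~\ref{lemma:shelter}(2) would apply to it.

\medskip\noindent
\emph{Step 3. If $|C|\geq4$, then $u$ is the only agent with a route
to $v$.}

Suppose $q\ra v$ with $q\neq u$, and let $X=C\setminus\{u,v,q\}$. If
some $p\in X$ has a route to $u$, then Lemma~\ref{lemma:pairs}(5)
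applies. Otherwise all routes that leave $X$ end at $q$ or $v$. For
any $p\in X$, the chains $q\ra v\sra p$ and $v\sra p$ omit $u$, so
Lemma~\ref{lemma:shelter}(2) applies. Either way there is a tour.

\medskip\noindent
\emph{Step 4. Construction of the listing.}

For distinct $x,y\in\Gamma$, write $x\prec y$ if every chain within
$\Gamma$ from $y$ to $u$ contains $x$. This is the usual dominance
order of a rooted graph, a strict partial order with least element
$u$. If $x$ and $y$ are incomparable, each has a chain to $u$ that
omits the other. Since $u\sra v$, $v\sra x$ and $v\sra y$, they share
$v$. By Lemma~\ref{lemma:pairs}(3) and (4), incomparable agents are
adjacent, and no three agents are pairwise incomparable.

We claim that incomparable agents $x,y$ are both maximal. Suppose
$x\prec z$. Then $z\not\prec y$ by transitivity. Also $y\not\prec z$.
Indeed, follow a chain from $z$ to $u$ until it first meets
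$\{x,y\}$, and continue from there to $u$ while omitting the other of
the two. Since $x$ cannot be omitted, $y$ is. So $z$ and $y$ are
incomparable, and hence adjacent. But then $z$ reaches $u$ through
$y$ without meeting $x$, a contradiction.

If an incomparable pair exists, every other member of $\Gamma$ is
comparable with one of the two. It is therefore not maximal, and so
it is comparable with all of $\Gamma$. Thus we can list $\Gamma$ as
$c_1=u,c_2,\ldots,c_r$ so that $c_i\prec c_j$ for $i<j$, except that
$c_{r-1}$ and $c_r$ may be incomparable and adjacent. Put $c_0=v$.
Condition (L1) was shown in Step 2.

\medskip\noindent
\emph{Step 5. Condition {\rm(L2)}.}

Suppose first that $u$ is the only agent with a route to $v$, and let
$c_i\prec c_j$. Then $v$ is not reachable from $c_j$ in $D-c_i$, so
by (L1) the agent $c_j$ is an anchor of $D-c_i$. Take a path from
$c_j$ to $c_i$ in $D-v$, with last arc $(z,c_i)$. By (L1) this arc is
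not in $A$, so $(c_i,z)\in D$. A move from $z$ in $D-c_i$ would avoid
$v$, and prefixing $c_i$ to it would contradict (L1). So $z$ is an
anchor of $D-c_i$, and $c_i$ holds $c_j$.

By Step 3, the only other case is $\Gamma=\{u,q\}$ with $q\ra v$. If
$u$ and $q$ are adjacent, (L2) asks nothing, so suppose they are not.
By Lemma~\ref{lemma:pairs}(3), the route $q\ra v$ is not strong.
Hence $q$ is an anchor of $D-u$.

By Lemma~\ref{lemma:shelter}(1) with $X=\{q\}$, there is an arc
$(q,z)$ such that $z\notin X^+$ and $z$ has no move to $q$ that
avoids $u$. Since $v\sra q$, no path from $z$ first meets $C$ at $v$.
Also $z\neq u$. So $z\notin C$, and some path from $z$ first meets
$C$ at $u$. Let $(z',u)$ be its last arc. The route $q\ra u$ is not
strong, so $(z',u)\notin A$ and $(u,z')\in D$.

Suppose $z'$ has a move in $D-u$. Prefixing $u$ and using (L1), we
see that this move contains $v$. It cannot first meet $C$ at $v$, so
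it passes through $q$ earlier. Its part from $q$ onwards is then a
move in $D-u$, which is impossible. So $z'$ is an anchor of $D-u$,
and $u$ holds $q$.

\medskip\noindent
\emph{Step 6. Condition {\rm(L3)}.}

Put $X_0=\{v\}$ and $X_1=\Gamma$. For $i=0,1$, let $S_i$ be the set
of agents reachable from $X_i$ in $D-X_{1-i}$, and let $Y_i$ be the
set of anchors of $D-X_{1-i}$ that lie in $S_i$. By
Lemma~\ref{lemma:core}(2) and (L1), $X_i\subseteq Y_i$. Paths from
anchors can be reversed and $\Gamma$ is connected by routes, so $S_i$
induces a strongly connected network. Its anchors are the members of
$Y_i$. By Lemma~\ref{lemma:core}(1), every other agent of $S_i$
reaches $Y_i$ by moves within $S_i$.

Suppose (L3) fails. Then $Y_i$ has no arc into $X_{1-i}$, so all arcs
from $Y_i$ end in $S_i$. We claim that $Y_i\cap S_{1-i}=\emptyset$.
An agent $z$ in this intersection lies outside $C$. There is a path
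$x,z',\ldots,z$, possibly with $z'=z$, that starts at some
$x\in X_{1-i}$ and has no other vertex in $C$. By
Lemma~\ref{lemma:core}(2) it can be reversed. So $z'$ lies in $S_i$
and has an arc into $X_{1-i}$. Hence $z'\notin Y_i$, and $z'$ has a
move in $D-X_{1-i}$ to some agent $y$. Prefixing $x$ shows that
$y\in C$. Prefixing instead the reversed path from $z$ to $z'$, which
avoids $C$, shows that $z$ has a move in $D-X_{1-i}$. This
contradicts $z\in Y_i$ and proves the claim.

Thus $(Y_0,Y_1)$ is a position, and there is no arc between its two
sets. Firing any arc adds at most one agent to at most one set $Y_i$,
and that agent lies in $S_i$. It can be drained back into $Y_i$ along
successive moves within $S_i$, all of which avoid $Y_{1-i}$. Doing
this for every arc gives a tour, a contradiction. So (L3) holds, and
the core is locked.
\end{proof}

For well-connected networks, the theorem leaves very little room.

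\begin{coro}\label{coro:three}
Suppose $n\geq3$ and $D-X$ is strongly connected whenever
$|X|\leq2$. Let $H$ be the set of agents at which arcs of $A$ end.
Then $(D,A)$ is coordinating if and only if $|H|\leq3$, the members
of $H$ are pairwise adjacent, and, when $|H|=3$, one of them is the
start of every arc of $A$ that ends at either of the other two.
\end{coro}
\begin{proof}
If $|H|\leq1$, there is an anchor. Let $|H|\geq2$. For $|X|\leq1$ and
distinct $x,h\notin X$, there is a move from $x$ to $h$ in $D-X$ if
and only if some arc of $A$ goes from outside $X$ to $h$. So there is
no anchor, and $C=H$.

If $|H|=2$, then (L1) and (L2) hold. If $c_0$ and $c_1$ are adjacent,
so does (L3). If they are not, each is the only anchor that remains
when the other is deleted, and (L3) fails.

Let $r\geq2$. Then (L1) says that all arcs of $A$ ending at
$c_1,\ldots,c_r$ start at $c_0$, and this implies (L3). Given (L1),
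every agent of $D-c_1$ other than $c_r$ has a move to $c_r$ in
$D-c_1$. So $c_1$ can hold $c_2$ only if $r=2$ and $c_2$ has an arc
to $c_1$. Hence (L2) holds exactly when $r=2$ and $c_1,c_2$ are
adjacent.
\end{proof}

\begin{remark}
The condition of Theorem~\ref{thm:leaderless} can be tested in
polynomial time. There is a move from $x$ to $y\neq x$ exactly when
some $z$ with $(z,y)\in A$ is reachable from $x$ in $D-y$. So anchors,
the core, routes and holding all reduce to reachability. For each
pair $u\both v$, in both orders, try to build the listing of Step 4
and check (L1)--(L3). The proof shows that one of these attempts
succeeds if the network is coordinating and has no anchor.

Note also that the proof of sufficiency works for any time-varying
averaging weights, provided each agent gives at least a fixed weight
$\eta>0$ to itself and to each neighbor.
\end{remark}

\subsection{Leader-following coordination}
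A leader is an agent that listens to nobody. More generally, call a
strong component of $D$ \emph{leading} if no arc leaves it, and
\emph{following} otherwise. An arc between different components has
no reverse in $D$, so it lies in $A$. By an anchor of a component we
mean an anchor of the network induced on it.

\begin{thm}\label{thm:leader}
A network $(D,A)$ is coordinating if and only if\\
{\rm(1)} it has exactly one leading component, and the network
induced on that component has an anchor or a locked core; and\\
{\rm(2)} every following component has an anchor at which some arc
leaving the component starts.
\end{thm}
\begin{proof}
Assume (1) and (2), and fix a signal that fits the network. List the
components as $S_0,S_1,\ldots$ so that arcs between components go to
earlier ones. By Theorem~\ref{thm:leaderless}, the headings in $S_0$
tend to a common value $\theta^*$. Suppose this is true on
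$X=S_0\cup\cdots\cup S_{k-1}$. The agents of $X\cup S_k$ form a
self-contained system, and we define $m$ and $M$ for this system. If
$M>\theta^*$, then (2) and Lemma~\ref{lemma:limits}(1) give
$\limsup\theta_y<M$ for all its agents $y$, which is absurd. So
$M=\theta^*$, and likewise $m=\theta^*$. Induction on $k$ gives
coordination.

Conversely, we find a tour whenever (1) or (2) fails. Two leading
components form a position that no firing changes. So suppose $S_0$
is the only leading component. If it has neither an anchor nor a
locked core, then it has a tour by the proof of
Theorem~\ref{thm:leaderless}. The arcs that start outside $S_0$ can
be fired during this tour without changing the position.

Finally, let a following component $S$ violate (2). We use positions
$(R,S_0)$ with $R\subseteq S$. Firings, and drainings within $S$,
leave $S_0$ unchanged. Suppose $S$ has anchors, and let $R$ be the
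set of them. All arcs from $R$ end in $S$. By
Lemma~\ref{lemma:core}(1), any agent added by a firing can be drained
back into $R$, so there is a tour.

If $S$ has no anchor, then some distinct agents $x_1,\ldots,x_k$,
with $k\geq2$, lie on a cycle of moves within $S$. Let $R$ run
through the singletons $\{x_i\}$. An arc that misses some $x_i$ is
fired when $R=\{x_i\}$. For any other arc we have $k=2$, its ends are
$x_1$ and $x_2$, and we fire it just before a move. This is again a
tour, and Lemma~\ref{lemma:tour} completes the proof.
\end{proof}

If there is a single leader and the followers always listen to each
other mutually, then every agent is an anchor of its component.
Theorem~\ref{thm:leader} then reduces to the leader-following theorem
of \cite[Theorem 3.2]{LW04}.

\section{Conclusions and further work}
Li and Wang \cite{LW04} showed that for undirected neighbor-graphs,
coordination can be guaranteed from $\sigma(\infty)$ alone. This
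paper has identified all directed networks for which it can be
guaranteed from $\sigma(\infty)$ and the set of recurring one-way
arcs, and has constructed a counterexample for each of the others.
Networks with anchors or locked cores can have arbitrarily many
agents that are heard one-way. In a network that stays strongly
connected after the loss of up to two agents, at most three such
agents can be tolerated (Corollary~\ref{coro:three}).

Two limits of these results should be kept in mind. They concern a
guarantee for all signals that fit a network, and a particular signal
may coordinate although its network is not coordinating. Also, as in
\cite{JLM03,LW04}, the signal is prescribed. We do not claim that our
counterexamples arise from motion in the plane with, say, a
restricted field of view.

The speed of coordination deserves further study. In a strongly
connected network with an anchor, Lemma~\ref{lemma:spread} shows that
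every $n$ rounds multiply $\hi-\lo$ by at most $1-n^{1-n}$. For
locked cores we have not determined the worst-case rate. It would
also be interesting to know how many distinct headings a given
network can keep apart forever.

\begin{thebibliography}{99}
\bibitem{BHOT05} V.~D. Blondel, J.~M. Hendrickx, A.~Olshevsky, and
J.~N. Tsitsiklis. Convergence in multiagent coordination, consensus,
and flocking. In \emph{Proc. 44th IEEE Conference on Decision and
Control}, pages 2996--3000, 2005.

\bibitem{BO14} V.~D. Blondel and A.~Olshevsky. How to decide
consensus? A combinatorial necessary and sufficient condition and a
proof that consensus is decidable but NP-hard. \emph{SIAM Journal on
Control and Optimization}, 52:2707--2726, 2014.

\bibitem{CB13} B.~Charron-Bost. Orientation and connectivity based
criteria for asymptotic consensus. arXiv:1303.2043, 2013.

\bibitem{HB06} J.~M. Hendrickx and V.~D. Blondel. Convergence of
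different linear and non-linear Vicsek models. In \emph{Proc. MTNS},
2006.

\bibitem{HT13} J.~M. Hendrickx and J.~N. Tsitsiklis. Convergence of
type-symmetric and cut-balanced consensus seeking systems.
\emph{IEEE Transactions on Automatic Control}, 58:214--218, 2013.

\bibitem{JLM03} A.~Jadbabaie, J.~Lin, and A.~S. Morse. Coordination
of groups of mobile autonomous agents using nearest neighbor rules.
\emph{IEEE Transactions on Automatic Control}, 48:988--1001, 2003.

\bibitem{LW04} S.~Li and H.~Wang. Multi-agent coordination using
nearest-neighbor rules: revisiting the Vicsek model.
arXiv:cs/0407021, 2004.

\bibitem{Lor05} J.~Lorenz. A stabilization theorem for dynamics of
continuous opinions. \emph{Physica A}, 355:217--223, 2005.

\bibitem{Lor11} J.~Lorenz. Convergence to consensus in multiagent
systems and the lengths of inter-communication intervals.
arXiv:1101.2926, 2011.

\bibitem{Mor05} L.~Moreau. Stability of multiagent systems with
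time-dependent communication links. \emph{IEEE Transactions on
Automatic Control}, 50:169--182, 2005.

\bibitem{TN14} B.~Touri and A.~Nedi\'c. Product of random stochastic
matrices. \emph{IEEE Transactions on Automatic Control}, 59:437--448,
2014.

\bibitem{Vicsek95} T.~Vicsek, A.~Czir\'ok, E.~Ben-Jacob, I.~Cohen,
and O.~Shochet. Novel type of phase transition in a system of
self-driven particles. \emph{Physical Review Letters},
75:1226--1229, 1995.

\bibitem{XSMCJ19} W.~Xia, G.~Shi, Z.~Meng, M.~Cao, and K.~H.
Johansson. Persistent flows in deterministic chains. \emph{IEEE
Transactions on Automatic Control}, 64, 2019.
\end{thebibliography}

\end{document}
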